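# The Exact Worst-Case Uniform Error of the Bernstein Density Copula under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni, Rombouts, and Taamouti bound the uniform stochastic error of the Bernstein density copula of order $k$ by $n^{-1/2}k^{d/4}\ln n$, restricting serial dependence only through $\alpha(j)\le\rho^j$. We show that the logarithm cannot be improved, and we find the constant. We assume stationary data, known marginals, a copula density bounded away from zero and infinity, and an order and local sample size that grow at least like a power of $n$. In units of the i.i.d. standard deviation, the worst-case almost sure error is asymptotic to $d\ln k/\sqrt{8\ln(1/\rho)}$ on interior cubes $[\tau,1-\tau]^d$, and to $\sqrt2$ times this on the whole unit cube. Both constants come from an explicit envelope, which a single process attains. We also find the exact asymptotic minimax sup-norm risk on interior cubes for copula densities with Lipschitz gradient, with known or unknown marginals.

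**Key words:** Copula density; Bernstein polynomial; α-mixing; uniform convergence; exact constant; minimax lower bound.

## 1 Introduction

A copula density describes the dependence between the components of a random vector. To read a nonparametric estimate of it as a whole, one needs the size of its largest error. For time series, that size also depends on what is assumed about dependence over time.

The Bernstein estimator is due to Sancetta and Satchell (2004). Janssen, Swanepoel, and Veraverbeke (2014) obtain its limit law with estimated marginals, and Bouezmarni, El Ghouch, and Taamouti (2013) treat unbounded densities. Bouezmarni, Rombouts, and Taamouti (2008), hereafter BRT, consider geometrically α-mixing data. Their Proposition 3 states the uniform rate $k^{-1}+n^{-1/2}k^{d/4}\ln n$.

The factor $\ln n$ looks like an artifact of the proof. For kernel estimators and independent data the factor is $\sqrt{\ln n}$, with a known constant; see Stute (1982) and Giné and Guillou (2002). The order $\sqrt{\ln n}$ persists under mixing when joint densities of pairs of observations are bounded; see Hansen (2008). BRT make no assumption on joint densities. In that setting, the inequalities of Liebscher (1996) and Merlevède, Peligrad, and Rio (2009) give upper bounds without sharp constants. Exact sup-norm minimax constants are known for independent observations and white noise; see Korostelev (1993), Donoho (1994), and Korostelev and Nussbaum (1999). We know of no published exact constant under the dependence assumption of BRT.

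In this paper, we find these constants. Put $\lambda=\ln(1/\rho)$. For a density bounded away from zero and infinity, and polynomially growing orders and local sample sizes, the worst-case standardized error at distance $k^{-u}$ from the boundary in each coordinate is $(\Phi(u)+o(1))\,d\ln k/\sqrt\lambda$, where

$$
\Phi(u)=\begin{cases}(1+u)/\sqrt8,&0\le u\le1/3,\\[2pt] \sqrt{u(1-u)},&1/3\le u\le1.\end{cases}
$$

The graph is a circular arc continued by its tangent. Its maximum is at $u=1/2$, so the worst place is neither the interior nor a corner. We then show that, for densities with Lipschitz gradient, the minimax risk on interior cubes is asymptotic to a constant times $(\ln^2n/n)^{2/(d+4)}$, and we identify the constant. This is the order of the BRT bound at the best $k$, so no estimator improves on that order.

Several ideas are borrowed. Summing covariances by means of random signs comes from Rio's bound on the integrated variance of density estimators (Rio, 2017, Chapter 1); see also Viennet (1997). Processes that linger at exceptional states are used as counterexamples by Doukhan, Massart, and Rio (1994), and Sköld and Roberts (2003) show that repeated values inflate the variance of density estimators. The minimax argument follows the scheme of Korostelev and Donoho. The new step is a sharp trade-off between the amount of variance inflation and the number of locations where it can occur.

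Section 2 introduces the estimator and describes its kernel. Section 3 gives a maximal inequality, the envelope, the extremal process, and the minimax constant. Section 4 concludes.

## 2 Bernstein copula estimator

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary in $\mathbb R^d$, $d\ge2$, with continuous marginals $F_1,\dots,F_d$. Let $S_t=(F_1(X_{t1}),\dots,F_d(X_{td}))$ have density $c$. Write $\alpha(j)$ for the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(X_t,t\le0)$ and $A'\in\sigma(X_t,t\ge j)$. We assume throughout that

$$
\alpha(j)\le\rho^j=e^{-\lambda j},\qquad j\ge1,\tag{1}
$$

where $0<\rho<1$. The results on the Bernstein estimator also assume

$$
0<\inf c\le\sup c<\infty.\tag{2}
$$

For $k\ge2$, let $p_\upsilon(y)=\binom{k-1}{\upsilon}y^\upsilon(1-y)^{k-1-\upsilon}$ and $\upsilon(y)=\min(\lfloor ky\rfloor,k-1)$. The estimator studied by BRT, which uses the true marginals, is

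$$
\hat c_{n,k}(s)=\frac1n\sum_{t=1}^nK_k(s,S_t),\qquad K_k(s,x)=\prod_{i=1}^dk\,p_{\upsilon(x_i)}(s_i).
$$

Its standardized error is

$$
Z_{n,k}(s)=\frac{|\hat c_{n,k}(s)-E\hat c_{n,k}(s)|}{\{n^{-1}EK_k(s,S_0)^2\}^{1/2}}.
$$

The denominator is asymptotically the standard deviation for independent data.

The smoothing window narrows near the boundary. Define its width $h_k$, its volume $w_k$, and a *boundary index* $u_k\in[0,1]$ by

$$
h_k(y)=\Big(\frac{\max\{y(1-y),1/k\}}{k}\Big)^{1/2},\qquad w_k(s)=\prod_{i=1}^dh_k(s_i)=k^{-d(1+u_k(s))/2}.
$$

If all coordinates of $s$ are at distance of order $k^{-u}$ from $\{0,1\}$, with $0\le u\le1$, then $u_k(s)\to u$. We call $nw_k(s)$ the local sample size.

Put $g_{k,s}=w_k(s)K_k(s,\cdot)$, extended by zero outside the cube. We write $Ef$ for $Ef(S_0)$, and $C$ for constants that may change from line to line.

**Lemma 1** (Kernel). *Assume (2).*

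*(a) Uniformly in $k\ge2$ and $s\in[0,1]^d$,*

$$
0\le g_{k,s}(x)\le C\exp\Big(-\sum_i\frac{|x_i-s_i|}{h_k(s_i)}\Big),\qquad Eg_{k,s}^2\asymp w_k(s).
$$

*(b) For $0<\varepsilon<1/2$ and $m\ge2$, the class $\{g_{k,s}:m\le k<2m,\ s\in[0,1]^d\}$ contains a finite family $\mathcal R_m$ with three properties:*

- *every $g$ in the class has a representative $g'\in\mathcal R_m$ with $E(g-g')^2\le\varepsilon^2Eg^2$;*
- *$\sum_{g'\in\mathcal R_m}g'\le C_\varepsilon$ pointwise;*
- *for every $W>0$, at most $C_\varepsilon Wm^d(\ln m)^{d-1}$ members have $Eg'^2\le W$.*

*Proof.* (a) Consider one coordinate, with centre $y$. Put $b=kh_k(y)\ge1$ and $\theta=\pm1/b$. Exponential tilting gives

$$
p_\upsilon(y)\,e^{\theta(\upsilon-(k-1)y)}=M_\theta\,p_\upsilon(y_\theta),\qquad y_\theta=\frac{ye^\theta}{1-y+ye^\theta},
$$

where the moment generating function satisfies $M_\theta\le\exp(\theta^2ky(1-y))\le e$. Since $y_\theta(1-y_\theta)\ge y(1-y)/e$, the usual bound on the largest binomial probability gives $p_\upsilon(y_\theta)\le C/b$. Also, $\upsilon(x)-(k-1)y$ differs from $k(x-y)$ by at most one. Choosing the sign of $\theta$, we obtain

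$$
b\,p_{\upsilon(x)}(y)\le Ce^{-|x-y|/h_k(y)}.
$$

Multiplying over coordinates proves the pointwise bound, and hence $Eg_{k,s}^2\le Cw_k(s)$. We have $\int g_{k,s}=w_k(s)$, and half of this mass lies in a box of volume $Cw_k(s)$. The Cauchy–Schwarz inequality gives the lower bound.

(b) Take the grid points $r^2/m$ and $1-r^2/m$, for integers $0\le r\le\sqrt{m/2}$, and assign them the width $(r+1)/m$. For $m\le k<2m$, every $y\in[0,1]$ lies within two widths of a grid point whose width is comparable to $h_k(y)$. In this way we attach each $g_{k,s}$ to a point of the product grid.

After centring at that point and rescaling by the widths, $g_{k,s}$ is a product of unimodal functions bounded by $Ce^{-|x|/C}$. Such products form a totally bounded subset of $L^2(\mathbb R^d)$, by Helly's selection theorem and dominated convergence. Thus $C_\varepsilon$ representatives per grid point suffice.

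For $z\ge0$ and $r\ge1$ we have $|z^2-r^2|/(r+1)\ge|z-r|/2$. Taking $z=\sqrt{mx_i}$ or $z=\sqrt{m(1-x_i)}$ shows that the bounds in (a) have a bounded sum over the grid. This is the second property.

Finally, $Eg'^2\le W$ forces $\prod_i(r_i+1)\le CWm^d$. At most $CWm^d(\ln m)^{d-1}$ grid points satisfy this. □

## 3 Main results

We first prove a maximal inequality and deduce the envelope. We then construct a process that attains the envelope, and finally turn to arbitrary estimators. Four standard facts are used.

**(F1)** If $U$ and $V$ are bounded functions of observations at least $j$ time steps apart, one from the past and one from the future, then $|\mathrm{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha(j)$.

**(F2)** Let $U$ take values in an interval of length $b$, and let $\mathcal A$ be a σ-field. On an enlarged space there is a copy $U^*$ of $U$, independent of $\mathcal A$, with $E|U-U^*|\le2b\,\alpha(\mathcal A,\sigma(U))$ (Rio, 2017, Lemma 5.2).

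**(F3)** A sum of independent centred variables bounded by $b$, with total variance $V$, exceeds $\sqrt{2Vx}+bx$ in absolute value with probability at most $2e^{-x}$ (Bernstein's inequality).

**(F4)** Let $\xi_n$ be compound Poisson, with standard deviation $\sigma_n$ and jumps bounded by $b_n$ in absolute value. If $y_n\to\infty$ and $y_nb_n/\sigma_n\to0$, then $\ln P(\xi_n-E\xi_n>y_n\sigma_n)\sim-y_n^2/2$. This follows from the Gärtner–Ellis theorem, because $\ln E\exp\{ty_n(\xi_n-E\xi_n)/\sigma_n\}=(t^2/2+o(1))y_n^2$ for each real $t$.

Write

$$
T_nf=\sum_{t=1}^n(f(S_t)-Ef),\qquad v_\ell(f)=\ell^{-1}\mathrm{Var}(T_\ell f).
$$

The next lemma limits the number of localized functions whose variance can be inflated by more than a factor $L$.

**Lemma 2** (Variance Inflation). *If $\sum_a|f_a|\le b$ pointwise, then for all integers $L,\ell\ge1$,*

$$
\sum_a\Big[\frac{v_\ell(f_a)}L-Ef_a^2\Big]_+\le\frac{8b^2\rho^L}{1-\rho}.
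$$

*Proof.* Put $\gamma_a(j)=\mathrm{Cov}(f_a(S_0),f_a(S_j))$. Split $T_\ell f_a$ according to the residue of $t$ modulo $L$. The Cauchy–Schwarz inequality gives

$$
v_\ell(f_a)\le L\Big(Ef_a^2+2\sum_{r\ge1}|\gamma_a(rL)|\Big).
$$

Let $e_a$ be independent random signs, and let $\iota_a$ be the sign of $\gamma_a(j)$. By (F1),

$$
\sum_a|\gamma_a(j)|=E_e\,\mathrm{Cov}\Big(\sum_ae_a\iota_af_a(S_0),\ \sum_ae_af_a(S_j)\Big)\le4b^2\rho^j.
$$

Sum over $j=L,2L,\dots$. □

**Lemma 3** (Deviations). *Fix $A,b>0$. Let $|f|\le b$ and $Ef^2\le w$, with $w\ge1/n$. The following hold for $n\ge n_0$, where $C$ and $n_0$ depend only on $A,b,\rho$.*

*(a) For each $N\le n$, with probability at least $1-n^{-A}$,*

$$
|T_Nf|\le C\sqrt{N\min(1,w\ln n)\ln n}+C\ln^3n.
$$

*(b) For $\ell=\lceil\ln^3n\rceil$ and $0\le x\le A\ln n$, with probability at least $1-3e^{-x}$,*

$$
|T_nf|\le\sqrt{2nv_\ell(f)x}+C\sqrt{nw\ln n}+C\ln^4n.
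$$

*Proof.* Lemma 2, with $L=1$ and with $L=\lceil\lambda^{-1}\ln n\rceil$, gives

$$
\sup_{j\ge1}v_j(f)\le C\min(1,w\ln n).\tag{3}
$$

Put $q=\lceil\ln^2n\rceil$. Consider sums over blocks in $\{1,\dots,n\}$ separated by at least $q$ steps. Successive applications of (F2) replace them by independent copies, with total $L^1$ error at most $4bn\rho^q$. The probability that this error exceeds one is smaller than every power of $1/n$.

For (a), cut $\{1,\dots,N\}$ into blocks of length $q$, the last possibly shorter. Apply the coupling, (3), and (F3) to the odd and the even blocks separately.

For (b), alternate blocks of lengths $\ell$ and $q$. By the coupling and (F3), the long blocks contribute at most $\sqrt{2nv_\ell(f)x}+C\ln^4n$. The short blocks have total length $O(n/\ln n)$. By the same argument and (3), they contribute at most $C\sqrt{nw\ln n}+C\ln^3n$, except with probability $n^{-A-1}$. Fewer than $\ell+q$ terms remain. □

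Combining the two lemmas gives the main inequality.

**Proposition 1** (Maximal Inequality). *Fix $A,b,\delta,\varepsilon>0$. Let $f_1,\dots,f_M$, with $M\le n^A$, satisfy $\sum_a|f_a|\le b$ and $Ef_a^2\le w$, where $n^{\delta-1}\le w\le1$. Put*

$$
\Psi=\max_{0\le x\le\ln M}x\{\ln(1/w)-x\}.
$$

*Under (1), there are $\eta>0$ and $n_0$, depending only on $A,b,\delta,\varepsilon,\rho$, such that for $n\ge n_0$,*

$$
P\Big(\max_a|T_nf_a|>\sqrt{nw}\,\big(\sqrt{2\Psi/\lambda}+\varepsilon\ln n\big)\Big)\le n^{-\eta}.
$$

*Proof.* Let $0<\eta<1$ and $\ell=\lceil\ln^3n\rceil$. Let $L_a$ be the least positive integer with $v_\ell(f_a)\le(1+\eta)wL_a$. By (3), $L_a\le C\ln n$. Let $M_L$ be the number of indices with $L_a=L$, and consider only those $L$ with $M_L\ge1$.

For $L\ge2$, Lemma 2 applied with $L-1$ gives $M_L\eta w\le C\rho^L$. Hence

$$
\lambda L\le\ln(1/w)-\ln M_L+C_\eta.
$$

Put $x_L=\ln M_L+2\eta\ln n$. Multiplying the last inequality by $\ln M_L$ shows that

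$$
Lx_L\le\Psi/\lambda+C_\eta\ln n+C\eta\ln^2n.
$$

This bound also holds for $L=1$.

Apply Lemma 3(b) to each $f_a$ with $x=x_{L_a}$. The total failure probability is at most $Cn^{-2\eta}\ln n\le n^{-\eta}$. Since $\Psi\le\ln^2n$ and $nw\ge n^\delta$, all the thresholds are at most $\sqrt{nw}(\sqrt{2\Psi/\lambda}+C\sqrt\eta\ln n)$ for large $n$. Choose $\eta$ so that $C\sqrt\eta\le\varepsilon$. □

We now apply this to the Bernstein estimator. The function $\Phi$ enters through the identity

$$
\max_{0\le\theta\le1-u}\theta(1+u-\theta)=2\Phi(u)^2,\tag{4}
$$

where the maximum is attained at $\theta=\min\{(1+u)/2,\,1-u\}$.

**Proposition 2** (Uniform a.s. Envelope). *Assume (1) and (2), and let $0<\delta<1$. Let $\mathcal D_n$ be the set of pairs $(k,s)$ with $s\in[0,1]^d$, $k\ge n^\delta$, and $nw_k(s)\ge n^\delta$. Then*

$$
\limsup_{n\to\infty}\ \sup_{(k,s)\in\mathcal D_n}\Big\{\frac{Z_{n,k}(s)}{\ln k}-\frac{d}{\sqrt\lambda}\,\Phi(u_k(s))\Big\}\le0\qquad a.s.
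$$

The bound is uniform in $k$, so it also covers orders chosen from the data within this range.

*Proof.* Fix $0<\varepsilon<1/2$ and put $N_r=\lceil(1+\varepsilon^2)^r\rceil$. Write $N=N_r$ and consider $N\le n\le N_{r+1}$. Pairs in $\mathcal D_n$ satisfy $N^\delta\le k\le2N$ and $w_k(s)\ge(2N)^{\delta-1}$.

The map $s\mapsto K_k(s,x)$ has Lipschitz constant at most $Ck^{d+1}$. Rounding $s$ to a grid of mesh $N^{-d-3}$ therefore changes $\hat c_{n,k}$, its mean, and $(EK_k^2)^{1/2}$ by $O(N^{-2})$. It changes $w_k$ by a factor $1+o(1)$. So it suffices to treat grid points, and there are at most $N^{C}$ triples $(n,k,s)$, with $C$ depending only on $d$.

Let $g=g_{k,s}$, $w=w_k(s)$, and $u=u_k(s)$. Let $m$ be the power of two with $m\le k<2m$, and let $g'\in\mathcal R_m$ represent $g$. Then

$$
T_ng=T_Ng'+T_N(g-g')+(T_ng-T_Ng).\tag{5}
$$

By Lemma 3(a), a union bound, and the Borel–Cantelli lemma, almost surely for large $r$ the last two terms are at most $C\varepsilon\sqrt{Nw}\ln N$ in absolute value, for all triples. This $C$ does not depend on $\varepsilon$.

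For the first term, group the representatives by $m$ and by the integer power $W$ of $1+\varepsilon$ such that $W/(1+\varepsilon)<Eg'^2\le W$. There are $O(\ln^2N)$ relevant groups, and each has $N^{\delta/2-1}\le W\le1$ for large $N$. By Lemma 1(b), Proposition 1 applies to each group. The failure probabilities are summable in $r$.

Put $\Lambda=(d/2)\ln k$. The group containing $g'$ has $W\le(1+\varepsilon)^3Eg^2$, and its size $M$ satisfies

$$
\ln(1/W)=(1+u)\Lambda+O(1),\qquad \ln M\le(1-u)\Lambda+O(\ln\ln N).
$$

By (4), $\Psi\le2\Lambda^2\Phi(u)^2+o(\ln^2N)$. Since $Z_{n,k}(s)=|T_ng|/\sqrt{nEg^2}$, it follows from (5) that almost surely, for all large $r$ and all triples,

$$
Z_{n,k}(s)\le(1+\varepsilon)^{3/2}\,\frac{2\Lambda\Phi(u)}{\sqrt\lambda}+C\varepsilon\ln N.
$$

Divide by $\ln k\ge\delta\ln N$, and let $\varepsilon\to0$ along a sequence. □

The lower bounds use a process that draws a value $x$ and keeps it for exactly $L(x)$ steps.

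**Lemma 4** (Holding Process). *Let $c$ be a copula density, and let $L:[0,1]^d\to\{1,2,\dots\}$ be measurable with*

$$
\sum_{j\ge1}\rho^{-j}\int_{\{L>j\}}c\le\frac12.\tag{6}
$$

*Put $\pi=\int c/L$ and $\nu=c/(\pi L)$. There is a stationary sequence $(S_t)$ that repeatedly draws an independent value $Y$ from $\nu$ and holds it for $L(Y)$ steps. It has marginal density $c$ and satisfies (1). A new value is drawn at any given time with probability $\pi$.*

*Proof.* Let $(Y_t)_{t\in\mathbb Z}$ be i.i.d. with density $\nu$. By (6), $\pi\ge1/2$. Thus $\nu\le c$ on $\{L>1\}$, and $\sum_{j\ge1}\rho^{-j}P(L(Y_0)>j)\le1/2$.

Call $t$ *free* if $t'+L(Y_{t'})\le t$ for all $t'<t$. Suppose none of $1,\dots,j$ is free. Going backwards from $j$, we find times $j=t_0>t_1>\dots>t_r$ with $t_r\le0$ and $L(Y_{t_i})>t_{i-1}-t_i$. For given times these events are independent, and the gaps add up to at least $j$. Hence

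$$
P(\text{none of }1,\dots,j\text{ is free})\le\rho^j\sum_{r\ge1}\Big(\sum_{i\ge1}\rho^{-i}P(L(Y_0)>i)\Big)^r\le\rho^j.\tag{7}
$$

In particular, there are almost surely free times arbitrarily far in the past.

An orbit of the map $t\mapsto t+L(Y_t)$ cannot jump over a free time. The orbits started at free times therefore merge into one stationary set of *renewal times*. Let $S_t=Y_{t'}$, where $t'$ is the last renewal time not exceeding $t$.

Whether $t$ is a renewal time depends only on $(Y_{t'})_{t'<t}$. So the values drawn at successive positive renewal times are i.i.d. with density $\nu$. Summing over the position of the last renewal shows that $S_0$ has density $P(0\text{ is a renewal time})\,L\nu$. This density must equal $c$, and the renewal probability must equal $\pi$.

Finally, restart the construction at time 1. The resulting sequence is independent of $(S_t)_{t\le0}$. Outside the event in (7), it agrees with $S_t$ for all $t\ge j$. This proves (1). □

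**Proposition 3** (Extremal Process). *For every $0<\rho<1$ and every copula density $c$ satisfying (2), there is a stationary sequence with density $c$, satisfying (1), with the following property. Let $0\le u<1$ and $\delta>0$, and let $k_n\ge n^\delta$ satisfy $nk_n^{-d(1+u)/2}\ge n^\delta$. Then there are cubes $Q_n\subset(0,1)^d$ on which $u_{k_n}\to u$ uniformly, such that*

$$
\lim_{n\to\infty}\ \sup_{s\in Q_n}\frac{Z_{n,k_n}(s)}{\ln k_n}=\frac d{\sqrt\lambda}\,\Phi(u)\qquad a.s.
$$

*For $u=0$, the cubes shrink to $(1/2,\dots,1/2)$.*

The process depends neither on $u$ nor on $(k_n)$, and the limit holds along the full sequence.

*Proof.* **The process.** Let $D(x)$ be the sup-norm distance from $x$ to the set of points $z_i=2^{-i}(1,\dots,1)$, $i\ge1$. For a small $\gamma>0$, put

$$
L(x)=1+\#\{j\ge1:D(x)^d\le\gamma j^{-3}\rho^j\},
$$

and set $L=1$ on the null set $\{D=0\}$. For $r\le1$, the set $\{D\le r\}$ has volume at most $Cr^d\ln(e/r)$. Thus $\{L>j\}$ has volume at most $C\gamma\ln(1/\gamma)j^{-2}\rho^j$, and (6) holds for small $\gamma$. We take the process of Lemma 4. Note that $L(x)\sim(d/\lambda)\ln(1/D(x))$ as $D(x)\downarrow0$.

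**The cubes.** Write $k=k_n$ and $\Lambda=(d/2)\ln k$, and let $\theta>0$ be the maximizer in (4). Choose $i\ge1$ with $2^{-i}\le k^{-u}/2<2^{1-i}$. Put

$$
h=k^{-(1+u)/2},\qquad w=h^d,\qquad r=\frac{k^{-(1+u-\theta)/2}}{\ln k},\qquad Q_n=z_i+[r,2r]^d.
$$

Since $\theta\le1-u$, we have $r=o(2^{-i})$. For large $n$, it follows that on $Q_n$ we have $r\le D\le2r$, all window widths are comparable to $h$, and

$$
L\sim\bar L:=(1+u-\theta)\Lambda/\lambda
$$

uniformly. Proposition 2 now gives the upper bound.

Fix $0<\varepsilon<1$ and a large $R$. The cube $Q_n$ contains $M$ disjoint cubes of side $Rh$, where $\ln M\sim\theta\Lambda$. Let $s_a$ be their centres, let $g_a=g_{k,s_a}$, and let $f_a$ be $g_a$ restricted to the $a$th cube. By Lemma 1(a), we can choose $R$ so that $E(g_a-f_a)^2\le\varepsilon^2Eg_a^2$. By Lemma 3(a), almost surely for large $n$,

$$
\max_a|T_n(g_a-f_a)|\le C\varepsilon\sqrt{nw}\ln n.\tag{8}
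$$

**Poissonization.** Let $Y_1',Y_2',\dots$ be the values drawn at positive renewal times, and let $N_n$ count the renewal times in $\{1,\dots,n\}$. Put

$$
\xi_a(N)=\sum_{j\le N}L(Y_j')f_a(Y_j').
$$

The summands are i.i.d., lie in $[0,C\ln n]$, and have mean $Ef_a/\pi=O(w)$. Only the first and last holding periods can be incomplete, so

$$
\sum_{t=1}^nf_a(S_t)=\xi_a(N_n)+O(\ln n).
$$

Let $N_n^*$ be Poisson with mean $\pi n$, independent of the process. Almost surely, both $N_n$ and $N_n^*$ eventually lie within $\sqrt n\ln n$ of $\pi n$. This follows from the law of the iterated logarithm for the holding times and from Poisson tail bounds. Apply (F3) to the sum of the nonnegative summands over this range of indices. With a union bound over $a$, we get almost surely

$$
\max_a|\xi_a(N_n)-\xi_a(N_n^*)|=O(w\sqrt n\ln n+\ln^2n)=o(\sqrt{nw}\ln n).\tag{9}
$$

**The maximum.** The $f_a$ have disjoint supports, so the variables $\xi_a(N_n^*)$ are independent and compound Poisson. Their means are $nEf_a$, and their variances are

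$$
n\int Lf_a^2c\ge(1-\varepsilon^2-o(1))\,n\bar L\,Eg_a^2.
$$

Since $nw\ge n^\delta$, (F4) applies, uniformly in $a$. For large $n$, each variable exceeds its mean by $\sqrt{2(1-\varepsilon)\ln M}$ standard deviations with probability at least $M^{-1+\varepsilon/2}$. The probability that none does is at most $\exp(-M^{\varepsilon/2})$, which is summable in $n$.

Together with (8) and (9), this gives, almost surely for large $n$,

$$
\max_aZ_{n,k}(s_a)\ge\sqrt{2\bar L\ln M}-C\varepsilon\ln n.
$$

By (4), $\sqrt{2\bar L\ln M}\sim d\,\Phi(u)\ln k/\sqrt\lambda$. Let $\varepsilon\to0$. □

*Remark.* Repeated values are not essential. Partition each set $\{L=j\}$ into finitely many pieces of diameter at most $e^{-j^2}$. Replace each $S_t$, independently, by a draw from $c$ conditioned on the piece containing $S_t$. This preserves $c$ and (1), and makes all finite-dimensional laws absolutely continuous. Pieces meeting $Q_n$ have diameter at most $\exp(-\ln^2n/C)$, and the $f_a$ are constant between polynomially many hyperplanes. Hence almost surely, for large $n$, no value $f_a(S_t)$ with $1\le t\le n$ changes. Proposition 3 therefore holds for the modified process.

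Fix $0<\tau<1/2$ and let $I=[\tau,1-\tau]^d$. On $I$ we have $u_k\to0$ uniformly, while $\max\Phi=\Phi(1/2)=1/2$. Propositions 2 and 3, with $u=0$ and $u=1/2$, give the following constants.

**Corollary** (Exact Constants). *Assume (1) and (2), and let $k_n\ge n^\delta$ for some $\delta>0$. Almost surely,*

$$
\limsup_n\ \sup_{s\in I}\frac{Z_{n,k_n}(s)}{\ln k_n}\le\frac d{\sqrt{8\lambda}}\qquad\text{if }k_n^{d/2}\le n^{1-\delta},
$$

$$
\limsup_n\sup_{s\in[0,1]^d}\frac{Z_{n,k_n}(s)}{\ln k_n}\le\frac d{\sqrt{4\lambda}}\qquad\text{if }k_n^{d}\le n^{1-\delta}.
$$

*For the process of Proposition 3, both hold as limits, with equality.*

Thus the stochastic term $n^{-1/2}k^{d/4}\ln n$ of BRT has the exact worst-case order on $I$. Without standardization it does not extend to the whole cube: on the cubes of Proposition 3 with $u>0$, the error is larger by a factor of order $k^{du/4}$.

We now ask whether another estimator can do better. Write $[f]$ for the Euclidean Lipschitz constant of $\nabla f$, and define the optimal recovery constant

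$$
\kappa_d=\sup\{f(0):\ f\text{ on }\mathbb R^d,\ [f]\le1,\ \|f\|_2\le1\}.
$$

The next lemma is the usual optimal recovery duality, adapted to the copula constraint.

**Lemma 5** (Optimal Recovery). *We have $0<\kappa_d<\infty$. For every $\varepsilon>0$ there exist:*

*(a) a smooth compactly supported $K$ and $\beta\ge0$, with $\beta+\|K\|_2\le\kappa_d+\varepsilon$, such that $|\int Kf-f(0)|\le\beta[f]$ for all $f$ on some fixed ball containing the support of $K$;*

*(b) a compactly supported $\varphi$, with $[\varphi]\le1$, $\|\varphi\|_2\le1$, and $\varphi(0)\ge\kappa_d-\varepsilon$, whose integral over every line parallel to a coordinate axis is zero.*

*Proof.* On a unit ball, $f$ is within $[f]/2$ of its affine Taylor polynomial at the centre. So the value and gradient at the centre are bounded by $C([f]+\|f\|_2)$. This gives finiteness, and positivity is clear.

(a) Let $\kappa_{d,R}$ be the same supremum for functions on the ball of radius $R$. The Arzelà–Ascoli theorem and Fatou's lemma give $\kappa_{d,R}\downarrow\kappa_d$. On that ball, $|f(0)|\le\kappa_{d,R}\max([f],\|f\|_2)$. By the Hahn–Banach theorem,

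$$
f(0)=\int K_0f+\psi(f),\qquad|\psi(f)|\le\beta_0[f],\qquad\beta_0+\|K_0\|_2\le\kappa_{d,R}.
$$

Convolve $K_0$ with a smooth symmetric density supported in a ball of radius $\eta$. This does not increase the $L^2$ norm, and it increases $\beta_0$ by at most $\eta^2/2$. Take $R$ large and $\eta$ small.

(b) A nearly extremal $f$ is bounded and has bounded gradient. Multiplying it by a smooth cutoff at scale $R$ therefore increases $[f]$ by $O(1/R)$.

Next, for $i=1,\dots,d$ in turn, subtract $R_i^{-1}\chi(x_i/R_i)\int f\,dx_i$, where $\chi$ is a smooth compactly supported density on $\mathbb R$. This makes the integrals in direction $i$ vanish and preserves those already made zero. Its effect on $f(0)$, $[f]$, and $\|f\|_2$ tends to zero as $R_i\to\infty$. Finally, multiply by a constant close to one. □

For $H>0$, let $\mathcal C_H$ be the class of copula densities with $[c]\le H$. Its members are densities within a fixed distance of affine functions, so the class is bounded in $C^1$. Put

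$$
B=\sup\{c(s):c\in\mathcal C_H,\ s\in I\}.
$$

Let $\mathcal P$ be the class of stationary laws with continuous marginals that satisfy (1) and have $c\in\mathcal C_H$. Condition (2) is not imposed.

**Proposition 4** (Exact Minimax Risk). *With the infimum taken over all estimators based on $X_1,\dots,X_n$,*

$$
\inf_{\tilde c}\ \sup_{P\in\mathcal P}E\sup_{s\in I}|\tilde c(s)-c(s)|\ \sim\ \kappa_d\,H^{\frac d{d+4}}\left(\frac{B\,d^2}{2\lambda(d+4)^2}\cdot\frac{\ln^2n}{n}\right)^{\frac2{d+4}}.
$$

*The same holds if the marginals are known.*

*Proof.* Put $\Lambda=d\ln n/(d+4)$, and define $h$ by

$$
H^2h^{d+4}=\frac{B\Lambda^2}{2\lambda n}.\tag{10}
$$

Then $\ln(h^{-d})\sim\Lambda$, and the asserted risk is $\kappa_dHh^2$. We prove the upper bound with unknown marginals and the lower bound with known marginals. Fix a small $\varepsilon>0$.

**Upper bound.** Take $K$ from Lemma 5(a), put $f_s(x)=K((x-s)/h)$, and first consider

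$$
c^*(s)=\frac1{nh^d}\sum_{t=1}^nf_s(S_t).
$$

Its bias on $I$ is at most $\beta Hh^2$. Uniformly over $\mathcal P$ and $s\in I$, we have $Ef_s^2\le w:=(B+o(1))\|K\|_2^2h^d$.

Take a grid in $I$ whose mesh is a small fixed multiple of $h$, so that every $s\in I$ has a grid point $s'$ with $|f_s-f_{s'}|\le1$ and $E(f_s-f_{s'})^2\le\varepsilon^2h^d$. The grid functions have bounded overlap. Apply Proposition 1 to them, using $\Psi\le\ln^2(1/w)/4$. Apply Lemma 3(a) to the differences $f_s-f_{s'}$, with $s$ on a grid of mesh $n^{-2}$, which suffices because $K$ is Lipschitz. By (10), with probability tending to one uniformly over $\mathcal P$,

$$
\sup_I|c^*-Ec^*|\le(\|K\|_2+C\varepsilon)\,\Lambda\sqrt{\frac{B}{2\lambda nh^d}}=(\|K\|_2+C\varepsilon)Hh^2,
$$

where $C$ does not depend on $\varepsilon$.

By Lemma 3(a), the left side is $O(h^2)$ except with probability $n^{-2}$. It is always $O(h^{-d})=O(n)$. Hence the risk of $c^*$ is at most $(\kappa_d+C\varepsilon+o(1))Hh^2$.

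Now replace $S_t$ by $\hat S_t$, computed from the empirical marginals. Apply Lemma 3(a) to the indicators of $\{x_i\le j/n\}$ and to those of a grid of cubes of side $h$. Except with probability $O(n^{-2})$, we get

$$
\max_t|\hat S_t-S_t|\le C\sqrt{\ln n/n}=o(h),
$$

and each of the cubes contains $O(nh^d)$ observations. The estimator then changes by $O(h^{-1}\sqrt{\ln n/n})$. This is $o(h^2)$, because $h^2\asymp h^{-d/2}\ln n/\sqrt n$ and $d\ge2$. The exceptional event contributes $O(1/n)$ to the risk. Letting $\varepsilon\to0$ proves the upper bound.

**A base density.** For the lower bound, we first construct $c_0\in\mathcal C_H$ and an interior point $x_0$ of $I$ such that

$$
\inf c_0>0,\qquad c_0(x_0)\ge(1-\varepsilon)B,\qquad\|\nabla^2c_0\|_{\rm op}\le\varepsilon H\ \text{ a.e. near }x_0.\tag{11}
$$

Choose a member of $\mathcal C_H$ exceeding $(1-\varepsilon/2)B$ at an interior point $x_0$ of $I$. Mix it with the uniform density, giving the latter weight $\varepsilon/2$. The result $c_1$ satisfies $c_1\ge\varepsilon/2$, $[c_1]\le(1-\varepsilon/2)H$, and $c_1(x_0)>(1-\varepsilon)B$.

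Let $e$ be $c_1$ minus its affine Taylor polynomial at $x_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For small $r$, put

$$
e_r(x)=\chi\Big(\frac{\ln|x-x_0|}{\ln r}\Big)\,e(x).
$$

We have $|e|\le H|x-x_0|^2$ and $|\nabla e|\le H|x-x_0|$. The Leibniz rule therefore gives $[c_1-e_r]\le[c_1]+O(1/|\ln r|)$. Moreover, $c_1-e_r$ is affine near $x_0$.

The function $e_r$ is supported in a ball of radius $r$ and has bounded second derivatives. So its one-dimensional marginals $m_i$, and their second derivatives, are $O(r^{d-1})$. For small fixed $r$,

$$
c_0(x)=c_1(x)-e_r(x)+\sum_{i=1}^dm_i(x_i)-(d-1)\int e_r
$$

has uniform marginals, belongs to $\mathcal C_H$, and satisfies (11).

**Lower bound.** Let $Q$ be the cube of volume $h^{d/2}$ centred at $x_0$. With $\varphi$ from Lemma 5(b), place in $Q$ a number $M\asymp h^{-d/2}$ of functions with disjoint supports,

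$$
\psi_a(x)=(1-\varepsilon)Hh^2\varphi((x-s_a)/h).
$$

For large $n$ and every $\omega\in\{-1,1\}^M$, the function $c_\omega=c_0+\sum_a\omega_a\psi_a$ belongs to $\mathcal C_H$.

Let $L=\bar L$ on $Q$ and $L=1$ elsewhere, where

$$
\bar L=\lfloor\lambda^{-1}\ln(h^{-d/2})-C\rfloor\sim\frac{\Lambda}{2\lambda}.
$$

For $C$ large, (6) holds for every $c_\omega$. Lemma 4 then gives processes in $\mathcal P$ with uniform marginals. Since $\int\psi_a=0$, the number $\pi$ does not depend on $\omega$, and $\pi\to1$.

With probability $\pi$, time 1 is a renewal time. On that event the sample is a fixed function of $Y_1,\dots,Y_n$, which are i.i.d. with density $\nu_\omega=c_\omega/(\pi L)$. Except with probability $o(1)$, such variables can be extracted from a Poisson process of intensity $(n+n^{2/3})\nu_\omega$. We show that even this Poisson process does not allow $\omega$ to be recovered.

Give $\omega$ the uniform prior. The pairs consisting of $\omega_a$ and the points in the support of $\psi_a$ are independent, and the other points carry no information. So the largest probability of guessing every sign is $\prod_a(1-b_a)$, where $b_a$ is the Bayes error for $\omega_a$.

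The log-likelihood ratio for $\omega_a$ is the sum of $\ln\{(c_0+\psi_a)/(c_0-\psi_a)\}$ over the points. It is compound Poisson with jumps $O(h^2)$. Put

$$
\mu_a^2=\frac n{\bar L}\int\frac{\psi_a^2}{c_0}\asymp\ln n.
$$

A Taylor expansion shows that, when $\omega_a=1$, its mean is $(2+o(1))\mu_a^2$ and its variance is $(4+o(1))\mu_a^2$. By (F4), applied to its negative, it is below zero with probability $\exp\{-(1+o(1))\mu_a^2/2\}$. The error $b_a$ is at least half of this probability. By (10) and (11),

$$
\frac{\mu_a^2}2\le(1-\varepsilon+o(1))\,\frac{nH^2h^{d+4}}{2\bar LB}=(1-\varepsilon+o(1))\,\frac\Lambda2=(1-\varepsilon+o(1))\ln M.
$$

Thus $b_a\ge M^{-1+\varepsilon/2}$ for all $a$ and large $n$, and $\prod_a(1-b_a)\to0$.

Given any estimator $\tilde c$, guess $\omega_a$ by the sign of $\tilde c(s_a)-c_0(s_a)$. With probability tending to one, some guess is wrong. At that point the error is at least $(1-\varepsilon)(\kappa_d-\varepsilon)Hh^2$. Letting $\varepsilon\to0$ completes the proof. □

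## 4 Conclusion

Under geometric α-mixing alone, the factor $\ln n$ in the uniform bound of BRT is necessary. A region of probability $m$ can hold the process for about $\ln(1/m)/\lambda$ steps, but a smaller region contains fewer smoothing windows. The exact constants come from balancing these two effects. Bernstein windows shrink near the boundary, which shifts the balance and raises the standardized error by a factor $\sqrt2$.

The envelope is proved for known marginals, densities satisfying (2), and polynomially growing orders and local sample sizes. At the corners $\Phi(1)=0$, so there it shows only that the standardized error is $o(\ln k)$. The minimax constant on interior cubes requires neither known marginals nor a lower bound on the density. The envelope for densities that are unbounded at the corners is not determined here.
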